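\documentclass[11pt, a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage{hyperref}

\hypersetup{hidelinks}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bF}{\mathbf{F}}
\newcommand{\rO}{\mathrm{O}}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof for Exact Matching in Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\omega>2$ be such that $n\times n$ matrices can be multiplied in $\rO(n^\omega)$ field operations.
Sato and Yamaguchi proved that all weights of perfect matchings in a $0/1$-weighted graph on $n$ vertices can be determined, with high probability, in $\rO(n^\omega)$ operations in a binary field of polynomial size.
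Their proof relies on the characteristic-polynomial algorithm of Neiger and Pernet.
We give a short proof that assumes only fast Gaussian elimination and the Schwartz--Zippel lemma.
It follows the Krylov scheme of Pernet and Storjohann, whose analysis we reduce to one perturbation argument: when Krylov chains of equal length with random starting vectors over a large field are listed one after another, the vectors preceding the first linear dependence span an invariant subspace with high probability.

We also replace the two self reductions of Sato and Yamaguchi by a single bisection.
Together with one call to the perfect matching algorithm of Mucha and Sankowski, it constructs a perfect matching of any feasible weight $k$, with high probability, in $\rO(n^\omega(1+\kappa\log\frac{n}{\kappa}))$ field operations, where $\kappa=\min\{k,\frac n2-k\}$.
This is within their bound for every $k$.
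\end{abstract}

\section{Introduction}
We count operations in a finite field $\bF$, and fix a routine that multiplies $n\times n$ matrices over $\bF$ in $\rO(n^\omega)$ operations, where $\omega>2$.
All bounds refer to this routine, so logarithmic factors cannot be absorbed into the exponent.
``With high probability'' means with failure probability $\rO(n^{-c})$ for a prescribed constant $c>0$.

A \emph{perfect matching} of a graph is a set of edges that covers every vertex exactly once.
The algebraic approach originating with Tutte~\cite{Tutte1947} finds one in matrix multiplication time.

\begin{theorem}[Mucha and Sankowski~\cite{MS2004}; see also Harvey~\cite{Harvey2009}]\label{thm:perfect}
If a given graph on $n$ vertices has a perfect matching, then one can be found, with high probability, in $\rO(n^\omega)$ operations in a sufficiently large finite field of size $n^{\rO(1)}$.
\end{theorem}

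Now let every edge have weight $0$ or $1$, and call an integer $k$ \emph{feasible} if some perfect matching has total weight $k$.
Deciding feasibility is the \emph{exact matching problem} of Papadimitriou and Yannakakis~\cite{PY1982}.
Mulmuley, Vazirani, and Vazirani~\cite{MVV1987} solved it in randomized polynomial time, and Sato and Yamaguchi reached the bound of the unweighted problem.

\begin{theorem}[Sato and Yamaguchi~{\cite[Theorem~1.3]{SY2025}}]\label{thm:SY}
For a $0/1$-weighted graph on $n$ vertices, the set of all feasible weights can be computed, with high probability, in $\rO(n^\omega)$ field operations.
For any $k$ reported as feasible, a perfect matching of weight $k$ can be constructed by a randomized algorithm in $\rO(n^\omega\cdot\min\{n,\,1+\min\{k,\frac n2-k\}\log n\})$ field operations.
\end{theorem}

Their proof reduces the first part to computing the characteristic polynomial of one $n\times n$ matrix, and the work of avoiding logarithmic factors lies in that computation.
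The algorithms of Keller-Gehrig~\cite{KG1985} take $\rO(n^\omega\log n)$ operations, or $\rO(n^\omega)$ for generic matrices only.
For arbitrary matrices, Pernet and Storjohann~\cite{PS2007} obtained $\rO(n^\omega)$ over large fields by a randomized Krylov method, analyzed through the Frobenius normal form.
Neiger and Pernet~\cite{NP2021}, whose result is the one used in~\cite{SY2025}, obtained it deterministically through kernel bases and shifted Popov forms of polynomial matrices.
Recently, Villard~\cite{Villard2026} obtained it without divisions, using block Hankel systems over truncated power series and fast bivariate polynomial multiplication.

\subsection{Our Result}
We prove Theorem~\ref{thm:SY} without invoking any of these algorithms, in the following slightly sharper form.

\begin{theorem}\label{thm:main}
Let $\omega>2$, and let $\bF$ be a sufficiently large field of characteristic $2$ and size $n^{\rO(1)}$.
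For a $0/1$-weighted graph on $n$ vertices, the following hold.
\begin{enumerate}
\item The set of all feasible weights can be computed, with high probability, in $\rO(n^\omega)$ field operations.
An infeasible weight is never reported.
\item For any feasible $k$, a perfect matching of weight $k$ can be constructed, with high probability, in $\rO(n^\omega(1+\kappa\log\frac n\kappa))$ field operations, where $\kappa\coloneqq\min\{k,\frac n2-k\}$ and $0\log\frac n0\coloneqq0$.
\end{enumerate}
\end{theorem}

Since $\kappa\log\frac n\kappa\le\min\{n,\kappa\log n\}$, this implies Theorem~\ref{thm:SY}.
The proof of the first part assumes only fast Gaussian elimination and the Schwartz--Zippel lemma.
It uses no Pfaffians, square roots, normal forms, or fast polynomial arithmetic.
The second part also uses Theorem~\ref{thm:perfect}, as in~\cite{SY2025}; that theorem is the special case in which all weights are $0$.

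The idea is as follows.
As in~\cite{SY2025}, we need the characteristic polynomial of a matrix $C$.
In a basis made of $h$ chains $v,Cv,\dots,C^{t-1}v$, all but $h\approx n/t$ columns of $C$ are unit vectors.
Passing from chains of length $t$ to chains of length $t+1$ therefore costs only $\rO(n(n/t)^{\omega-1})$ operations, and these costs sum to $\rO(n^\omega)$.
When a single chain remains, $C$ has become a companion matrix.
This scheme is due to Pernet and Storjohann~\cite{PS2007}.

The difficulty is that the chains may become dependent before they fill the space.
This does happen for matchings: if all edges have weight $1$, then $C$ is a scalar matrix.
Our main simplification is Lemma~\ref{lem:invariant}, which handles all such degeneracies at once.
If the starting vectors postpone the first dependence as long as possible, then no perturbation of them can destroy this dependence, and this alone forces the span of the preceding vectors to be invariant.
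The rest of the space then splits off as companion blocks.
Perturbing a matrix of maximum rank is a classical device (cf.\ Flanders~\cite{Flanders1962}), but we have not seen it used for this purpose.

For the construction, we search for the $2k$ \emph{vertices} covered by the edges of weight $1$.
The bisecting method of group testing, adapted to witness extraction by Bj\"orklund, Kaski, and Kowalik~\cite{BKK2014}, finds them, and it serves for small and large $k$ alike.

\begin{remark}
The construction can be made Las Vegas, with the same bound in expectation.
Stop a run when it exceeds the bound, check its output, and repeat if necessary.
\end{remark}

\subsection{Organization}
Section~\ref{sec:preliminaries} recalls the standard tools.
Section~\ref{sec:charpoly} proves the invariance lemma and derives the characteristic-polynomial algorithm from it.
Section~\ref{sec:main} proves Theorem~\ref{thm:main}.

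\section{Preliminaries}\label{sec:preliminaries}
\subsection{Polynomials and Matrices}
We write $\equiv$ for equality of polynomials, $[y^j]f$ for the coefficient of $y^j$ in $f$, and $\chi_C(x)\coloneqq\det(xI-C)$.
A subspace $W$ is \emph{$C$-invariant} if $CW\subseteq W$.
If $u,Cu,\dots,C^{d-1}u$ is a basis of the space, then $C$ is represented in it by a \emph{companion matrix}, whose last column displays the coefficients of $\chi_C$ up to sign.
The \emph{greedy basis} of a list of vectors is obtained by scanning the list and skipping each vector that lies in the span of the earlier ones.

\begin{lemma}[Schwartz~\cite{Schwartz1980} and Zippel~\cite{Zippel1979}]\label{lem:SZ}
A nonzero polynomial over $\bF$ of total degree at most $d$ vanishes at a uniformly random point with probability at most $d/|\bF|$.
\end{lemma}

\begin{lemma}[Fast Gaussian elimination~\cite{BH1974,JPS2013}]\label{lem:gauss}
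The determinant of an $n\times n$ matrix, and its inverse if it exists, can be computed in $\rO(n^\omega)$ field operations.
For $h\le m$, the greedy basis of a list of $m$ vectors in $\bF^h$ can be computed in $\rO(mh^{\omega-1})$ field operations.
\end{lemma}

Call a square matrix \emph{$h$-thin} if, apart from at most $h$ columns, its columns are distinct unit vectors.
We store it by listing the exceptional columns and the positions of the remaining $1$'s.

\begin{lemma}\label{lem:thin}
Let $K$ be an $h$-thin matrix of order at most $n$, where $1\le h\le n+1$, and let $X$ have at most $h$ columns.
Then $KX$, and $K^{-1}X$ if $K$ is nonsingular, can be computed in $\rO(nh^{\omega-1})$ field operations.
\end{lemma}

\begin{proof}
After permuting rows and columns, we have
\[K=\begin{pmatrix}I&P\\O&Q\end{pmatrix},\qquad K^{-1}=\begin{pmatrix}I&-PQ^{-1}\\O&Q^{-1}\end{pmatrix},\]
where $Q$ has order at most $h$.
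Cut $P$ into $\rO(n/h)$ blocks of at most $h$ rows, each of which is handled in $\rO(h^\omega)$ operations.
\end{proof}

\subsection{Matching and Tutte Matrix}
Let $G=(V,E_0\mathbin{\dot\cup}E_1)$ be a graph on $n$ vertices, where $E_i$ is the set of edges of weight $i$.
We may assume that $n\ge2$ is even and that each $G_i\coloneqq(V,E_i)$ is simple.
Take an indeterminate $x_e$ for every edge $e$.
In characteristic $2$, the \emph{Tutte matrix} $T_i$ of $G_i$ is the symmetric $V\times V$ matrix whose $(u,v)$ entry is $x_e$ if $e=\{u,v\}\in E_i$, and $0$ if there is no such edge.
The following form of Tutte's identity is well known.

\begin{lemma}\label{lem:tutte}
In characteristic $2$, we have
\[\det(T_0+yT_1)\equiv\sum_M y^{2|M\cap E_1|}\prod_{e\in M}x_e^2,\]
where $M$ ranges over the perfect matchings of $G$.
In particular, $k$ is feasible if and only if $[y^{2k}]\det(T_0+yT_1)\not\equiv0$, and some $k$ is feasible if and only if $\det(T_0+T_1)\not\equiv0$.
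\end{lemma}

\begin{proof}
The matrix $T\coloneqq T_0+yT_1$ is symmetric with zero diagonal.
In the expansion of $\det T$, the terms of permutations $\sigma\ne\sigma^{-1}$ cancel in pairs, and the terms of permutations with a fixed point vanish.
What remains is the sum of $\prod_{\{u,v\}\in\pi}T_{u,v}^2$ over the partitions $\pi$ of $V$ into pairs.
Since squaring is additive, this expands to the stated sum.
Distinct matchings give distinct monomials in the $x_e$.
\end{proof}

\section{An $\rO(n^\omega)$-Time Algorithm for the Characteristic Polynomial}\label{sec:charpoly}
This section gives a short proof of the following theorem, which is essentially that of Pernet and Storjohann~\cite{PS2007}.
The characteristic of $\bF$ is arbitrary here.

\begin{theorem}\label{thm:charpoly}
Suppose that $|\bF|>n(n+1)$.
There is a randomized algorithm that, given $C\in\bF^{n\times n}$, uses $\rO(n^\omega)$ field operations and either outputs $\chi_C$ or gives up.
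It gives up with probability at most $n(n+1)/|\bF|$.
\end{theorem}

\subsection{The First Dependence Among Krylov Chains}
Choose $v_1,\dots,v_{n+1}\in\bF^n$ independently and uniformly at random.
For $t=1,\dots,n+1$, consider the list
\[L_t\coloneqq(\,\underbrace{v_1,Cv_1,\dots,C^{t-1}v_1}_{\text{chain }1},\ \underbrace{v_2,Cv_2,\dots,C^{t-1}v_2}_{\text{chain }2},\ \dots,\ \underbrace{v_{n+1},Cv_{n+1},\dots,C^{t-1}v_{n+1}}_{\text{chain }n+1}\,).\]
Let $B_t$ be the longest linearly independent initial segment of $L_t$, and let $W_t$ be its span.
Write
\[|B_t|=(h_t-1)t+r_t\qquad(0\le r_t<t).\]
Thus $B_t$ consists of $h_t-1$ whole chains and the first $r_t$ vectors of chain $h_t$.
The next vector $C^{r_t}v_{h_t}$ lies in $W_t$, and $h_t\le\frac nt+1$.

Call the choice of $v_1,\dots,v_{n+1}$ \emph{generic} if, for every $t$, no other choice gives a longer $B_t$.
For a fixed $t$, a choice attaining the maximum length exhibits a nonzero minor of that order.
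This minor is a polynomial of degree at most $n$ in the coordinates of the $v_i$, and every choice at which it is nonzero also attains the maximum.
By Lemma~\ref{lem:SZ}, our choice is therefore generic with probability at least $1-n(n+1)/|\bF|$.

The next lemma is the heart of the proof.

\begin{lemma}\label{lem:invariant}
Suppose that the choice is generic.
Fix $t$, and let $U_i$ be the span of the first $i$ chains of $L_t$.
Then $U_{h_t}=W_t$, and $U_i$ is $C$-invariant for every $i\ge h_t$.
\end{lemma}

\begin{proof}
Put $h\coloneqq h_t$, $r\coloneqq r_t$, and $N\coloneqq|B_t|$.
The dependence of $C^rv_h$ on $B_t$ can be written as
\begin{equation}\label{eq:relation}
g_1(C)v_1+\dots+g_{h-1}(C)v_{h-1}+g(C)v_h=0,
\end{equation}
where each $g_i$ has degree less than $t$ and $g$ is monic of degree $r$.
We claim that $g(C)w\in W_t$ for \emph{every} $w\in\bF^n$.

Replace $v_h$ by $v_h+\varepsilon w$, where $\varepsilon\in\bF$, and let $b_1(\varepsilon),\dots,b_{N+1}(\varepsilon)$ be the first $N+1$ vectors of the resulting list.
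They are dependent, since $N$ is the maximum length.
The combination~\eqref{eq:relation} of these vectors now equals $\varepsilon g(C)w$, and its coefficient on $b_{N+1}(\varepsilon)$ is $1$.
Hence
\[b_1(\varepsilon),\ \dots,\ b_N(\varepsilon),\ g(C)w\]
are dependent for every $\varepsilon\ne0$.
Their minors of order $N+1$ are polynomials in $\varepsilon$ of degree at most $r\le n<|\bF|-1$, so they vanish at $\varepsilon=0$ as well.
There the first $N$ vectors form $B_t$, which proves the claim.

Now let $p$ be any polynomial.
Dividing $p$ by $g$ with remainder and using the claim, we obtain
\[p(C)v_j\in W_t+\spn(v_j,Cv_j,\dots,C^{r-1}v_j)\qquad\text{for every }j.\]
For $j\le h$, the right-hand side is $W_t$, so $U_h=W_t$.
For $i\ge h$ and $j\le i$, it is contained in $U_i$, so $U_i$ is $C$-invariant.
\end{proof}

\subsection{Lengthening the Chains}
For a generic choice, $W_t$ is $C$-invariant by Lemma~\ref{lem:invariant}.
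Let $\Gamma_t$ be the matrix of the restriction of $C$ to $W_t$ in the basis $B_t$.
It is $h_t$-thin, because $C$ maps each vector of $B_t$ to the next one, except at the ends of the chains.

\begin{lemma}\label{lem:step}
Suppose that the choice is generic and $t\le n$.
From $\Gamma_t$, one can compute $\Gamma_{t+1}$ and a list of monic polynomials with product $\chi_{\Gamma_t}/\chi_{\Gamma_{t+1}}$ in $\rO(nh_t^{\omega-1})$ field operations.
\end{lemma}

\begin{proof}
Put $h\coloneqq h_t$.
Form a list $L$ from $B_t$ by inserting $C^tv_i$ at the end of chain $i$ for each $i<h$.
Let $B$ be the greedy basis of $L$.
Since $W_t$ is invariant, $B$ is a basis of $W_t$.
Let $\Gamma$ be the matrix of the restriction of $C$ to $W_t$ in this basis.

We first determine the shape of $\Gamma$.
The list $L$ is an initial segment of $L_{t+1}$, and it is followed there by the vectors $C^{r_t}v_h,\dots,C^tv_h$, all of which lie in $W_t$.
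Hence $h_{t+1}\le h$, and $B$ is also the greedy basis of the first $h$ chains of $L_{t+1}$.
Apply Lemma~\ref{lem:invariant} to $L_{t+1}$, writing $U_i$ for the span of its first $i$ chains.
From the first $h_{t+1}$ chains, the scan selects exactly $B_{t+1}$, which spans the invariant subspace $U_{h_{t+1}}$.
For $h_{t+1}<i\le h$, both $U_{i-1}$ and $U_i$ are invariant.
So once a vector of chain $i$ is skipped, all later ones are skipped too, and the scan selects a possibly empty initial part $v_i,Cv_i,\dots,C^{d-1}v_i$ of the chain.
This part is a basis of $U_i/U_{i-1}$, in which $C$ acts by a companion matrix.
Consequently, $\Gamma$ is block upper triangular, and its diagonal blocks are $\Gamma_{t+1}$ followed by companion matrices.
As $\chi_\Gamma\equiv\chi_{\Gamma_t}$, the required output can be read from $B$ and $\Gamma$.

We next compute $B$.
The coordinates of the $h-1$ inserted vectors in the basis $B_t$ are columns of $\Gamma_t$.
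They give a basis of the space of linear relations among the vectors of $L$, which we write as the rows of an $(h-1)\times|L|$ matrix $Z$.
A vector of $L$ is skipped if and only if some relation has its last nonzero coefficient at that position.
This happens if and only if the corresponding column of $Z$ is not spanned by the columns to its right.
The skipped positions thus form the greedy basis of the columns of $Z$ scanned backwards.
Since $|L|\le2n$, Lemma~\ref{lem:gauss} finds them in $\rO(nh^{\omega-1})$ operations.

Finally, we compute $\Gamma=K^{-1}\Gamma_tK$, where the columns of $K$ express $B$ in the basis $B_t$.
The matrix $K$ is $h$-thin, because only inserted vectors give columns that need not be unit vectors.
The columns of $\Gamma$ are known unit vectors, except at the ends of the at most $h$ chains of $B$.
To obtain those columns, apply $\Gamma_t$ and then $K^{-1}$ to the corresponding columns of $K$, using Lemma~\ref{lem:thin}.
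\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:charpoly}]
For a generic choice, $B_1=(v_1,\dots,v_n)$ is a basis of $\bF^n$, and we compute $\Gamma_1$ by a change of basis in $\rO(n^\omega)$ operations.
Then we apply Lemma~\ref{lem:step} for $t=1,\dots,n$.
The list $B_{n+1}$ lies within a single chain, so $\Gamma_{n+1}$ is a companion matrix.
Multiplying its characteristic polynomial by the polynomials found along the way gives $\chi_C$.
These factors have total degree $n$, so schoolbook multiplication takes $\rO(n^2)$ operations.
Since $h_t\le 2n/t$ for $t\le n$ and $\omega>2$, the $n$ steps cost
\[\rO\left(\sum_{t=1}^n n\left(\frac nt\right)^{\omega-1}\right)=\rO\left(n^\omega\sum_{t=1}^\infty\frac1{t^{\omega-1}}\right)=\rO(n^\omega).\]

Genericity served only to predict that $v_1,\dots,v_n$ are independent, that each $B$ takes an initial part of every chain, and that each $\Gamma$ has the stated block form.
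The algorithm checks these predictions as it proceeds, within the same bounds, and gives up if one fails.
If none fails, every step is a change of basis to a block triangular matrix, so the output is correct for any choice of the $v_i$.
\end{proof}

\section{An $\rO(n^\omega)$-Time Algorithm for Exact Matching}\label{sec:main}
We now prove Theorem~\ref{thm:main}.
Let $\bF$ have characteristic $2$ and size at least $n^{c+3}$.

\subsection{Deciding All Weights at Once}\label{sec:decision}
Substitute independent uniformly random elements of $\bF$ for the $x_e$, turning $T_0+yT_1$ into $A(y)\coloneqq A_0+yA_1$.
If $A(1)$ is singular, report no feasible weight.
Otherwise, following Sato and Yamaguchi~\cite{SY2025}, put $C\coloneqq-A(1)^{-1}A_1$.
Then $A(y)\equiv A(1)\,(I-(y-1)C)$, and hence
\[\det A(y)\equiv\det A(1)\cdot\sum_{j=0}^n c_j(y-1)^{n-j},\qquad\text{where }\chi_C(x)\equiv\sum_{j=0}^n c_jx^j.\]
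Compute $\chi_C$ by Theorem~\ref{thm:charpoly}, reporting no feasible weight if that algorithm gives up.
Expand the sum by Horner's rule in $\rO(n^2)$ operations, and report all $k$ with $[y^{2k}]\det A(y)\ne0$.
The total cost is $\rO(n^\omega)$.

By Lemma~\ref{lem:tutte}, every reported weight is feasible.
A feasible weight is missed only if the algorithm of Theorem~\ref{thm:charpoly} gives up, or if the substitution annihilates $\det(T_0+T_1)$ or a nonzero coefficient $[y^{2k}]\det(T_0+yT_1)$.
These are at most $\frac n2+2$ nonzero polynomials of degree $n$.
By Lemma~\ref{lem:SZ}, the total failure probability is $\rO(n^2/|\bF|)=\rO(n^{-c-1})$.
This proves the first part of Theorem~\ref{thm:main}.

\subsection{Self Reduction by Bisection}
Let $k$ be feasible.
Exchanging the weights $0$ and $1$ replaces $k$ by $\frac n2-k$, so we may assume $k=\kappa\le\frac n4$.
Call $S\subseteq V$ \emph{good} if $G$ has a perfect matching of weight $k$ whose weight-$1$ edges have both ends in $S$.
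The set $V$ is good, and supersets of good sets are good.
We can test whether $S$ is good by deleting the other weight-$1$ edges and running the algorithm of Section~\ref{sec:decision} with fresh random choices.

It suffices to find an inclusion-wise minimal good set $S^*$.
Indeed, let $M$ be a matching witnessing that $S^*$ is good.
The $2k$ vertices covered by $M\cap E_1$ form a good subset of $S^*$, so they are all of $S^*$.
Hence the disjoint union of the induced subgraphs $G_1[S^*]$ and $G_0[V\setminus S^*]$ has a perfect matching, namely $M$, and all of its perfect matchings have weight $k$.
Theorem~\ref{thm:perfect} finds one of them.

To find $S^*$, we use bisection (cf.~\cite{BKK2014}).
Initialize $S\coloneqq V$ and call $\textsc{Prune}(V)$, defined as follows.
\begin{quote}
$\textsc{Prune}(X)$: If $S\setminus X$ is good, replace $S$ by $S\setminus X$.
Otherwise, the call is \emph{blocked}; in this case, if $|X|>1$, split $X$ into two parts whose sizes differ by at most one, and call $\textsc{Prune}$ on each in turn.
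\end{quote}
There are fewer than $2n$ calls, so all tests are answered correctly with probability $1-\rO(n^{-c})$.
Assume that they are, and let $S^*$ be the final value of $S$, which is good.
For each $v\in S^*$, every call on a set containing $v$ was blocked, including $\textsc{Prune}(\{v\})$.
Since $S$ only shrinks, $S^*\setminus\{v\}$ is not good.
Thus $S^*$ is minimal, and $|S^*|=2k$.

If $\textsc{Prune}(X)$ is blocked, then $X$ meets $S^*$, for otherwise $S\setminus X\supseteq S^*$ would be good.
The sets at a given recursion depth $j$ are disjoint, so at most $\min\{2^j,2k\}$ calls at that depth are blocked.
Every call but the first is one of two children of a blocked call.
The number of tests is therefore at most
\[1+2\sum_{j=0}^{\lceil\log_2 n\rceil}\min\{2^j,2k\}=\rO\left(1+k\log\frac nk\right).\]
Each test costs $\rO(n^\omega)$ field operations, as does the final use of Theorem~\ref{thm:perfect}.
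This proves the second part of Theorem~\ref{thm:main}.\qed

\end{document}
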